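# An Ω(Δ log Δ) Distributed Lower Bound for Non-swappable Semi-matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semi-matching assigns every client of a bipartite graph to an adjacent server. It is *non-swappable* if moving a single client cannot lower the total completion time. Czygrinow, Hańćkowiak, Szymańska and Wawrzyniak showed that such an assignment is a 2-approximation and can be found in $O(\Delta^5)$ rounds, where $\Delta$ is the maximum degree of a server. The best lower bound in terms of $\Delta$ has been $\Omega(\Delta)$. We prove that linear time is impossible. Every deterministic LOCAL algorithm for non-swappable semi-matchings needs $\Omega(\min\{\Delta\log\Delta,\log_\Delta N\})$ rounds, already on $N$-vertex forests whose clients have degree at most two. For large enough $N$, the bound $\Omega(\Delta\log\Delta)$ extends to randomized algorithms and to stable orientations. We also consider the removal of all cost reducing paths of length at most $2k$, where $k\ge3$ and client degrees are unrestricted. A deterministic algorithm whose time depends only on $\Delta$ and $k$ needs $\Omega(\lfloor\Delta/2\rfloor^{\lfloor(k+5)/4\rfloor})$ rounds for this task.

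## 1 Introduction

Let $G=(V,U,E)$ be a bipartite graph with servers $V$ and clients $U$, in which no client is isolated. We write $N=|V|+|U|$, and $\Delta$ for the maximum degree of a server. A *semi-matching* is a set $M\subseteq E$ containing exactly one edge at each client. We call the number $d_M(v)$ of clients assigned to a server $v$ its *load*. The cost of $M$ is the total completion time $\sum_{v\in V}\binom{d_M(v)+1}{2}$.

A path $v_0u_1v_1\dots u_kv_k$, in which each client $u_i$ is assigned to $v_{i-1}$, is *cost reducing* if $d_M(v_0)\ge d_M(v_k)+2$. Its length is $2k$. We call $M$ *$k$-non-swappable* if it has no cost reducing path of length at most $2k$, and *non-swappable* if this holds for $k=1$.

If all clients have degree two, they can be viewed as the edges of a graph on $V$, each directed towards its server. A non-swappable semi-matching is then called a *stable orientation*.

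We work in the LOCAL model, with synchronous rounds and messages of unbounded size. The vertices have distinct identifiers from $\{1,\dots,N\}$. Each knows $N$, $\Delta$, its side of the bipartition and the identifiers of its neighbors. After $T$ rounds each client names its server. For a deterministic algorithm, this choice depends only on the labelled subgraph induced by the vertices within distance $T+1$ of the client.

### 1.1 Related Work

Harvey, Ladner, Lovász and Tamir [12] proved that a semi-matching with no cost reducing path is optimal. Czygrinow et al. [7, 8] showed that excluding paths of length two already gives a 2-approximation, and achieved this in $O(\Delta^5)$ rounds, independently of $N$. Brandt, Keller, Rybicki, Suomela and Uitto [4] obtained $O(C\Delta^4)$ rounds when clients have degree at most $C$.

Feuilloley, Hirvonen and Suomela [10] noted that their lower bound for load balancing adapts to give $\Omega(\Delta)$ for non-swappable semi-matchings. In [4] this bound is proved even for stable orientations. The authors of [4] conjectured a bound of $\Omega(\Delta^2)$, and regarded any superlinear bound as beyond the available techniques.

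They also studied the *0–1–many* relaxation, which only forbids a client to use a server of load at least two while an adjacent server is empty. It takes $\Theta(\Delta)$ rounds when both sides have degree at most $\Delta$. They asked whether the full problem is strictly harder.

Whether longer paths can be removed efficiently was left open in [7]. Gałązka and Wdowicka [11] recently determined the exact approximation ratio of $k$-non-swappable semi-matchings in graphs where some matching covers all clients. They too raise the question of distributed complexity.

Our main proof uses two-player games on trees. These originate with Marks [13]. Brandt et al. [3] brought them to the LOCAL model, using a graph of large girth to keep identifiers distinct. As in the lower bound for sinkless orientation in [2], all our instances are subgraphs of one fixed graph.

A single phase of our construction resembles the lower bounds for relaxed maximal matchings [1, 5], where allowing $\rho$ partners per vertex leads to time about $\Delta/\rho$. Our contribution is a way to chain phases so that their delays add up.

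### 1.2 Main Result

Our main theorem shows that the running time in [7] cannot be reduced to $O(\Delta)$.

**Theorem 1.** *Let $\Delta\ge45$. Consider the problem of finding a non-swappable semi-matching in $N$-vertex forests with maximum server degree $\Delta$ and client degrees at most two.*

*a) If $N\ge\Delta^{16}$, every deterministic algorithm needs $\Omega(\min\{\Delta\log\Delta,\ \log_\Delta N\})$ rounds.*

*b) If $N>2^{\Delta^{16}}$, every randomized algorithm with failure probability at most $1/N$ needs $\Omega(\min\{\Delta\log\Delta,\ \log_\Delta\log N\})$ rounds.*

**Corollary 1.** *Suppose that an algorithm finds a stable orientation of every simple $N$-vertex graph of maximum degree at most $\Delta$ in $f(\Delta)+O(\log^*N)$ rounds, deterministically or with failure probability at most $1/N$. Then $f(\Delta)=\Omega(\Delta\log\Delta)$.*

To our knowledge these are the first bounds for either problem that are superlinear in $\Delta$. Theorem 1 answers the question of [4] on the 0–1–many relaxation. We do not settle the quadratic conjecture.

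The second theorem concerns longer paths.

**Theorem 2.** *Let $k\ge3$ and $\Delta\ge4$. Suppose that a deterministic algorithm finds a $k$-non-swappable semi-matching in $T(\Delta,k)$ rounds in all graphs with maximum server degree $\Delta$, whatever their size and client degrees. Then*
$$T(\Delta,k)=\Omega\big(\lfloor\Delta/2\rfloor^{\lfloor(k+5)/4\rfloor}\big).$$

In this setting, paths of length six already require quadratic time, and no bound polynomial in both $\Delta$ and $k$ is possible. Both theorems concern the absence of short cost reducing paths. They do not restrict algorithms that reach a given approximation ratio by other means.

### 1.3 Organization

Section 2 introduces the games and proves Theorem 1 and Corollary 1. Section 3 derives Theorem 2 by a reduction from maximal matching.

## 2 Main Lower Bound

We think of the input as being revealed layer by layer. Call a server *undecided* if the layers still hidden can be chosen to make its load at most $\ell$, and can also be chosen to make it at least $h$. Put $\rho=h-\ell$.

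From undecided servers we build servers that stay undecided for about $\Delta/\rho$ further layers, while the gap $\rho$ shrinks by only four. Starting with $\rho=\Theta(\Delta)$ and summing the delays gives a harmonic series.

### 2.1 Notation and Games

Fix $\Delta\ge45$ and put
$$m=\lfloor\Delta/3\rfloor,\qquad q=\lfloor m/10\rfloor,\qquad R^*=1+\sum_{s=1}^{q}\left(\left\lfloor\frac{m}{4s+1}\right\rfloor-2\right).$$
Since $4s+1\le5s\le m/2$, all terms of the sum are nonnegative. Moreover $R^*\ge2$ and $R^*\ge\frac m5\ln q-3q$, so $R^*=\Omega(\Delta\log\Delta)$. Theorem 1 will follow from a statement about a finite family of inputs.

**Theorem 3.** *Let $2\le R\le R^*$ be an integer and let $N\ge\Delta^{4R+8}$. There is a family $\mathcal G$ of at most $2^{\Delta^{4R+8}}$ forests as in Theorem 1 such that no deterministic algorithm finds a non-swappable semi-matching in all of them within $2R-2$ rounds.*

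**The instances.** Erdős and Sachs [9] proved that for all $d,g\ge3$ there is a $d$-regular graph of girth at least $g$ with at most $d^g$ vertices. Fix a $\Delta^2$-regular graph $H$ of girth at least $2R+3$ with $n\le\Delta^{4R+6}$ vertices.

The vertices of $H$ are servers. Each edge $vw$ of $H$ is a potential client, adjacent to $v$ and $w$. Each server also has $\Delta$ potential *private* clients, adjacent to it alone. To make the maximum degree exactly $\Delta$, we add one separate server with $\Delta$ private clients that are always present. All these objects receive fixed distinct identifiers, of which we need at most $\Delta^2n\le\Delta^{4R+8}$.

An instance in $\mathcal G$ is given by a set of potential clients such that the chosen edges of $H$ form a forest and no server has degree above $\Delta$. Every unused identifier in $\{1,\dots,N\}$ becomes an isolated server. Thus $|\mathcal G|\le2^{\Delta^{4R+8}}$.

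Until Theorem 3 is proved, we assume for contradiction that a deterministic algorithm $\mathcal A$ is correct on $\mathcal G$ and runs for at most $2R-2$ rounds.

**The game on an edge.** Let $vw$ be an edge of $H$. The *0-branch of $v$ away from $w$* consists of the root $v$ alone, and we regard $w$ as the parent of $v$. A *move* turns an $r$-branch into an $(r+1)$-branch. For every vertex $x$ of depth $r$, the move selects

- a set of children among the neighbors of $x$ in $H$ other than its parent, and
- a set of private clients of $x$,

with at most $\Delta-1$ elements in total. These sets may be empty.

A *position at time $r$* on $vw$ consists of an $r$-branch of $v$ away from $w$ and an $r$-branch of $w$ away from $v$. It is *final* if $r=R$. A position determines all earlier ones by truncation, and we write $P^r$ for the position at time $r$.

By the girth of $H$, a final position together with the client $vw$ is a tree, and so defines an instance in $\mathcal G$. We write $d(v)$ and $d(w)$ for the loads that $\mathcal A$ produces on this instance. We write $vw\to v$ if it assigns the client $vw$ to $v$. A *goal* is any set of final positions, and we describe goals by conditions such as $d(v)\le\ell$.

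Two players, named $v$ and $w$, extend their respective branches. At each time step both make one move.

**Definition 1.** *Player $v$* forces *a goal $\varphi$ from a position $P$ if it has a strategy that reaches $\varphi$ from $P$ when $v$ moves first at every step. It* weakly forces *$\varphi$ if it has such a strategy when it moves second at every step.*

**Fact 1.** *a) A player that forces $\varphi$ from $P$ also weakly forces it.*

*b) Player $v$ does not force $\varphi$ from $P$ if and only if $w$ weakly forces the complement of $\varphi$ from $P$.*

*Proof.* For a), the player ignores the opponent's move in the current step. Part b) is the determinacy of finite games of perfect information. ∎

A player that follows a winning strategy still forces, or weakly forces, its goal from every later position.

**Playing on several edges.** A *star* consists of a center $v$, distinct neighbors $w_1,\dots,w_p$ of $v$ in $H$, and at most $\Delta-p$ private clients of $v$. For each $i$ we grow a branch $C_i$ of $w_i$ away from $v$. At *stage $r$*, every $C_i$ is an $r$-branch.

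At that stage, the center, its private clients and the branches $C_j$ with $j\ne i$ form an $(r+1)$-branch of $v$ away from $w_i$. So there is a position $P_i^r$ on the edge $vw_i$, and the next move of $v$ on this edge is already fixed. This has two consequences.

- **(S1)** Given stage $r$, the position $P_i^{r+1}$ depends only on the move made in $C_i$. In particular, all players $w_i$ can follow strategies of their own simultaneously, even strategies for moving second.
- **(S2)** Suppose that an opponent grows $C_j$. Any rule that grows the other branches on the basis of the completed stages is a strategy for $v$, moving first, on the edge $vw_j$.

At stage $R$ the star is *complete*. It is then a tree, because $H$ has girth at least $2R+3$, and it defines an instance in $\mathcal G$. This instance agrees with that of $P_i^R$ up to distance $2R$ from $v$ and from $w_i$, measured in the bipartite graph. Hence all clients adjacent to $v$ or $w_i$ make the same choices in both instances.

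Therefore $d(v)$ has the same value in all the games of a complete star. It equals the number of private clients of $v$ plus the number of indices $i$ with $vw_i\to v$. Since the output is non-swappable,
$$vw_i\to v\ \Rightarrow\ d(v)\le d(w_i)+1,\qquad vw_i\to w_i\ \Rightarrow\ d(w_i)\le d(v)+1.\tag{1}$$

**Fact 2.** *Consider a star at stage $r$ and a set $I$ of indices. Suppose that $w_i$ weakly forces a goal $\varphi_i$ from $P_i^r$ for each $i\in I$.*

*a) The star has a completion in which all $\varphi_i$ hold.*

*b) Let $j\notin I$. If a goal $\varphi$ on $vw_j$ holds in every completion in which all $\varphi_i$ hold, then $v$ forces $\varphi$ from $P_j^r$.*

*Proof.* By (S1), every $w_i$ with $i\in I$ can follow its strategy. This achieves all $\varphi_i$ however the remaining branches grow, which proves a). Part b) then follows from (S2). ∎

### 2.2 A Construction and Its Analysis

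We first make the notion of an undecided server precise.

**Definition 2.** *A server $v$ is* $(t,\ell,h)$-undecided *on $vw$ if, from the position at time $0$, it forces the following goal: from $P^t$, player $v$ forces $d(v)\le\ell$ and also forces $d(v)\ge h$. An edge is $(t,\ell,h)$-undecided if both its ends are $(t,\ell,h)$-undecided on it.*

The two strategies from $P^t$ may differ. If $\ell<h$, no server is $(R,\ell,h)$-undecided, because no moves remain at time $R$. At time $1$ the situation is the opposite.

**Fact 3.** *If $1\le\ell<h<\Delta$, then every edge of $H$ is $(1,\ell,h)$-undecided.*

*Proof.* In its first move, $v$ takes $\ell-1$ private clients and $h-\ell+1$ children.

To obtain a low load, it gives these children no children and no private clients. If $v$ receives a client shared with a child, that child has load $0$, so $d(v)\le1$. Otherwise $d(v)\le\ell$.

To obtain a high load, it gives every child $\Delta-1$ private clients. If a child receives the client it shares with $v$, that child has load $\Delta$, so $d(v)\ge\Delta-1\ge h$. Otherwise $v$ receives all these clients, and again $d(v)\ge h$. ∎

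The next theorem describes one phase of the construction.

**Theorem 4.** *Let $1\le t\le t'\le R$ and $\ell<h$ be integers, and put $\rho=h-\ell$. Assume that*
$$m\le\ell,\qquad \ell+m<\Delta,\qquad (t'-t+2)\rho\le m.\tag{2}$$
*If all edges of a subgraph $F$ of $H$ are $(t,\ell,h)$-undecided, then all but at most $3\Delta n$ of them are $(t',\ell+2,h-2)$-undecided.*

We fix these parameters until Theorem 4 is proved. By (2), both $h$ and $m+\rho$ are smaller than $\Delta$.

The phase uses two kinds of servers. A server $z$ of the first kind has degree $h$. A server $y$ of the second kind has $\ell$ private clients. By (1), such a $z$ can lose at most $\rho$ clients to servers of the second kind, and such a $y$ can take at most $\rho$ clients from servers of the first kind. We will use this to show that only $\rho$ edges at a server can be settled in one time step.

On an edge $zy$, with its ends in this order, define two goals:
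$$\mathrm{Low}:\quad zy\to z\ \text{ or }\ d(z)\le\ell+1,\qquad\qquad\mathrm{High}:\quad d(z)\ge h-1.$$
Call a position *locked* if $y$ forces $zy\to z$ from it. In a play, let $\sigma$ be the first time in $[t,t']$ at which the position is not locked. If there is no such time, let $\sigma=t'$.

**Definition 3.** *The server $z$ is* good *on $zy$ if, from the position at time $0$, it forces the following goal. The degree of $z$ in the instance is at most $h$, and if $y$ has at least $\ell$ private clients, then*

- *(G1) $z$ forces $\mathrm{Low}$ from $P^\sigma$, and*
- *(G2) if $P^\sigma$ is locked, then $z$ also forces $\mathrm{High}$ from $P^\sigma$.*

Since $\sigma\ge1$, the position $P^\sigma$ already determines whether this goal is met. The first lemma obtains good servers from undecided ones.

**Lemma 1.** *Let $x_1,\dots,x_\rho,y_1,\dots,y_m$ be distinct neighbors of $z$ in $H$, and let each $x_i$ be $(t,\ell,h)$-undecided on $x_iz$. Then $z$ is good on at least one of the edges $zy_j$.*

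*Proof.* Suppose not. By Fact 1, each $y_j$ has a *counter-strategy* which, moving second, prevents the goal in Definition 3.

Form a star with center $z$, these $\rho+m$ neighbors and $\ell-m$ private clients. The degree of $z$ is then $h$. Hence each counter-strategy gives $y_j$ at least $\ell$ private clients in its first move, and it makes (G1) or (G2) fail.

Up to stage $t$, each $y_j$ follows its counter-strategy and each $x_i$ follows the strategy from Definition 2. At stage $t$, every $x_i$ forces $d(x_i)\le\ell$. These inequalities imply $d(z)\le\ell+1$. Indeed, if $z$ receives a client $x_iz$, this follows from (1), and otherwise $d(z)\le h-\rho=\ell$. By Fact 2b), $z$ forces Low at time $t$ on every edge $zy_j$.

From stage $t$ on, let each $x_i$ follow its *other* strategy, the one that forces $d(x_i)\ge h$. Declare all edges $zy_j$ *active*. We grow the star so that the following hold at each stage $r\in[t,t']$.

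1. On an active edge, $y_j$ has followed its counter-strategy so far, and $z$ forces Low from each of the positions at times $t,\dots,r$.
2. On an inactive edge, $y_j$ follows a strategy that forces $zy_j\to z$.
3. At most $(r-t)\rho$ edges are inactive.

We have verified this for $r=t$.

Condition 1 implies that *the positions on an active edge at times $t,\dots,r$ are all locked*. Otherwise $\sigma\le r$ and $P^\sigma$ is not locked. Then (G1) holds by condition 1 and (G2) is vacuous, although $y_j$ has followed its counter-strategy.

Let $r<t'$. Tentatively pass to stage $r+1$, with every player following its current strategy. Let $S$ be the set of active edges on which $z$ does not force Low from the new position. We claim that $|S|\le\rho$.

On each edge of $S$, player $y_j$ weakly forces the complement of Low, and hence $zy_j\to y_j$. By Fact 2a), the tentative star has a completion in which $z$ loses all clients in $S$. In it, $d(z)\le h-|S|$. If $S$ is nonempty, any $zy_j\in S$ has $d(y_j)\ge\ell+1$, so $d(z)\ge\ell$ by (1). The claim follows.

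Now withdraw the tentative moves on the edges in $S$ and declare these edges inactive. Their positions at time $r$ are locked, so on each of them $y_j$ can start a strategy that forces $zy_j\to z$. By (S1), this replacement does not change the position at time $r+1$ on any other edge. Thus conditions 1–3 hold at stage $r+1$.

At stage $t'$ some edge $zy_j$ is still active, since $(t'-t)\rho<m$. On this edge $\sigma=t'$, the position $P^\sigma$ is locked, and (G1) holds. So (G2) must fail, which means that $z$ does not force High there.

However, at this stage every $y_i$ with $i\ne j$ forces $zy_i\to z$, whether its edge is active or not. Also, every $x_i$ forces $d(x_i)\ge h$. Consider a completion in which all these goals hold. If some client $x_iz$ goes to $x_i$, then $d(z)\ge h-1$ by (1). Otherwise
$$d(z)\ge(\ell-m)+(m-1)+\rho=h-1.$$
By Fact 2b), $z$ forces High on $zy_j$ at time $t'$, a contradiction. ∎

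The second lemma obtains undecided servers from good ones, now at the later time $t'$.

**Lemma 2.** *Let $z_1,\dots,z_m,w$ be distinct neighbors of $y$ in $H$, and let each $z_i$ be good on $z_iy$. Then $y$ is $(t',\ell+2,h-2)$-undecided on $yw$.*

*Proof.* Form a star with center $y$, these $m+1$ neighbors and $\ell$ private clients. This is allowed by (2). The opponent grows the branch of $w$. By (S2), it suffices to say how the other branches grow.

Initially all edges $z_iy$ are *active*, and on an active edge $z_i$ follows the strategy from Definition 3. At each stage $r\in[t,t']$, let $S_r$ be the set of active edges whose position is not locked. On these edges $\sigma=r$, so $z_i$ forces Low by (G1). We declare them inactive, and from then on $z_i$ follows a strategy that forces Low.

We claim that $|S_r|\le\rho$. On each edge of $S_r$, player $z_i$ weakly forces $z_iy\to y$ by Fact 1b). By Fact 2a), some completion of the present stage assigns all these clients to $y$. In it, $d(y)\ge\ell+|S_r|$.

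The degree of each $z_i$ was fixed by its first move and is at most $h$. If $S_r$ is nonempty, any $z_iy\in S_r$ therefore has $d(z_i)\le h-1$ in this completion. So $d(y)\le h$ by (1), which proves the claim.

Altogether at most $(t'-t+1)\rho\le m-\rho$ edges become inactive. On each remaining edge, $\sigma=t'$ and $P^\sigma$ is locked. By (G1) and (G2), at stage $t'$ all the $z_i$ force Low, and at least $\rho$ of them also force High.

Suppose that Low holds on all $m$ edges. If $y$ receives some client $z_iy$, then $d(z_i)\le\ell+1$, and hence $d(y)\le\ell+2$. Otherwise $y$ has only its private clients and possibly $yw$, so $d(y)\le\ell+1$.

Suppose instead that High holds on $\rho$ of the edges. If one of these clients goes to its end $z_i$, then $d(y)\ge d(z_i)-1\ge h-2$. Otherwise $d(y)\ge\ell+\rho=h$.

By Fact 2b), from the position at time $t'$ on $yw$, player $y$ forces $d(y)\le\ell+2$ and also forces $d(y)\ge h-2$. ∎

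*Proof (of Theorem 4).* To *prune* a subgraph of $H$, repeatedly delete a vertex of degree less than $\Delta$. This removes at most $\Delta n$ edges.

Prune $F$ and call the result $F_1$. Each vertex $z$ of $F_1$ fails to be good on fewer than $m$ of its edges in $F_1$. Otherwise $m$ such edges and $\rho$ further edges of $F_1$ at $z$ would contradict Lemma 1.

Delete from $F_1$ every edge on which at least one end is not good. This removes at most $mn$ edges. Prune again and call the result $F_2$.

For every edge $yw$ of $F_2$, the vertex $y$ has at least $m$ other neighbors in $F_2$, each good on its edge to $y$. The same holds for $w$. By Lemma 2, the edge $yw$ is $(t',\ell+2,h-2)$-undecided. In total at most $3\Delta n$ edges were deleted. ∎

*Proof (of Theorem 3).* For $s=q,q-1,\dots,0$ put
$$\ell_s=m+2(q-s),\qquad h_s=\ell_s+4s+1.$$
Then $\ell_{s-1}=\ell_s+2$ and $h_{s-1}=h_s-2$. Since $R\le R^*$, there are integers $1=t_q\le t_{q-1}\le\dots\le t_0=R$ with
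$$t_{s-1}-t_s\le\left\lfloor\frac{m}{4s+1}\right\rfloor-2\qquad(1\le s\le q).$$
We have $m\le\ell_s$ and $\ell_s+m\le2m+2q<\Delta$. So (2) holds for $(t,t',\ell,h)=(t_s,t_{s-1},\ell_s,h_s)$.

By Fact 3, all $\Delta^2n/2$ edges of $H$ are $(t_q,\ell_q,h_q)$-undecided. Applying Theorem 4 for $s=q,\dots,1$ discards at most $3\Delta nq\le\Delta^2n/10$ edges. Hence some edge is $(R,\ell_0,\ell_0+1)$-undecided, which is impossible. So the algorithm $\mathcal A$ does not exist. ∎

*Proof (of Theorem 1).* For a), apply Theorem 3 with the largest $R\le R^*$ such that $\Delta^{4R+8}\le N$.

For b), take the largest $R\le R^*$ such that $2^{\Delta^{4R+8}}<N$. We use the union bound argument of Chang, Kopelowitz and Pettie [6]. Give each identifier a random string and use the same strings in all instances of $\mathcal G$. The probability of failing on some instance is at most $|\mathcal G|/N<1$. Some choice of strings therefore gives a deterministic algorithm that is correct on $\mathcal G$, and Theorem 3 applies to it. ∎

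*Proof (of Corollary 1).* Take a forest as in Theorem 1 with maximum server degree $\Delta_0=\lfloor(\Delta-7)/3\rfloor$. Turn each client of degree two into an edge. Replace each client of degree one by a clique on $\kappa=3\Delta_0+7$ new vertices, and join one of them to the client's server. The resulting graph is simple and has maximum degree at most $\Delta$.

In a stable orientation, let $x$ be a vertex of least load $\mu$ in such a clique. It has at least $\kappa-1-\mu$ out-neighbors in the clique, each of load at most $\mu+1$. They are pairwise adjacent, so their average load is at least $(\kappa-2-\mu)/2$. It follows that $\mu\ge(\kappa-4)/3=\Delta_0+1$. This bound is immediate if $x$ has no out-neighbor in the clique.

By stability, the edge between the clique and its server must point to the server. So a stable orientation gives a non-swappable semi-matching of the forest.

Each vertex of the forest can simulate $\kappa$ vertices of the new graph, leaving the unused ones isolated. This increases the number of rounds by at most a constant factor. Now apply Theorem 1 with $N=2^{\Delta^{O(\Delta\log\Delta)}}$ large enough that the minimum equals $\Delta_0\log\Delta_0$. Since $\log^*(\kappa N)=O(\log^*\Delta)$, the corollary follows. ∎

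## 3 Longer Paths via Maximal Matching

We now prove Theorem 2. The reduction uses the absence of longer cost reducing paths to make a tree of servers behave like a single server of much larger degree. It relies on the following result of Balliu et al. [1].

**Theorem 5 ([1]).** *Suppose that a deterministic LOCAL algorithm finds a maximal matching in all two-colored bipartite graphs of maximum degree at most $D$, in time independent of the number of vertices. Then it needs $\Omega(D)$ rounds.*

Put $p=\lfloor\Delta/2\rfloor$, $j=\lfloor(k-3)/4\rfloor$ and $D=p^{j+2}$. A *gadget* consists of $p$ complete $p$-ary trees of servers, each of depth $j$. Every tree edge is a client adjacent to its two ends. In addition there are $p-1$ *central* clients, each adjacent to all $p$ roots. We call all these clients *internal*.

For every server $w$ of a gadget, the internal clients can be matched bijectively to the servers other than $w$. In the tree containing $w$, match each edge to its end farther from $w$. In the other trees, match each edge to its end farther from the root, and match the roots to the central clients. This gives the following counts.

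**Fact 4.** *Let $S$ be a nonempty set of servers of a gadget.*

*a) At most $|S|-1$ internal clients have all their neighbors in $S$.*

*b) If $S$ omits some server of the gadget, at least $|S|$ internal clients have a neighbor in $S$.*

*Proof.* Use the matching above, with $w\in S$ for a) and with $w\notin S$ for b). ∎

Let $Q$ be a bipartite graph with color classes $A$ and $B$ and maximum degree at most $D$. We construct a graph $G$ as follows.

- Each $b\in B$ is replaced by a gadget. The edges of $Q$ at $b$ are distributed among the $p^{j+1}$ leaves of this gadget, at most $p$ to each leaf.
- Each $a\in A$ becomes an *external* client, adjacent to the leaves that received its edges. It is also adjacent to a new server $v_a$, which has one private client.

All servers of $G$ have degree at most $2p\le\Delta$.

Given a semi-matching of $G$, draw an arc from a server $v$ to another server $w$ whenever a client assigned to $v$ is adjacent to $w$. Call the arc *internal* if it comes from an internal client.

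**Lemma 3.** *a) If a gadget receives no external client, then each of its servers has a directed path of at most $2j+1$ arcs to a server of load $0$.*

*b) If a gadget receives at least two external clients and $x$ holds one of them, then some server of load at least $2$ has a directed path of at most $2j+1$ arcs to $x$.*

*Proof.* A root that holds a central client has arcs to all other roots of its gadget. Hence a shortest path of internal arcs uses at most one central client, and so has at most $2j+1$ arcs. It therefore suffices to prove reachability by internal arcs.

For a), let $S$ be the set of servers reachable from the given one. Every client assigned to $S$ is internal and has all its neighbors in $S$. By Fact 4a), some server in $S$ is empty.

For b), let $S$ be the set of servers from which $x$ is reachable. Every internal client with a neighbor in $S$ is assigned to $S$. If $S$ is not the whole gadget, it holds at least $|S|$ internal clients by Fact 4b), as well as an external one. If it is the whole gadget, it holds $|S|-1$ internal clients and at least two external ones. In both cases some server in $S$ has load at least $2$. ∎

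*Proof (of Theorem 2).* Given $Q$, run the assumed algorithm on $G$. Each $b$ simulates its gadget, and each $a$ simulates itself, $v_a$ and the private client of $v_a$. One round on $G$ takes one round on $Q$.

Identifiers in $G$ are derived from those in $Q$. We may add isolated servers to fill the range of identifiers, and a separate component to make the maximum server degree exactly $\Delta$. Neither affects the bound $T(\Delta,k)$.

If the gadget of $b$ receives external clients, match $b$ to the one with the smallest identifier. This gives a matching of $Q$. Suppose that it is not maximal, and let $ab$ be an edge with both ends unmatched.

Let $x$ be the server of $a$. Either $x=v_a$, which then has load $2$, or $x$ lies in a gadget with at least two external clients. By Lemma 3b), in either case a server of load at least $2$ reaches $x$ within $2j+1$ arcs.

The client $a$ gives an arc from $x$ into the gadget of $b$, which has no external client. By Lemma 3a), at most $2j+1$ further arcs lead to a server of load $0$.

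The whole walk has at most $4j+3\le k$ arcs. It contains a directed path with the same ends, and this is a cost reducing path of length at most $2k$, a contradiction.

So the matching is maximal, and Theorem 5 gives $T(\Delta,k)=\Omega(p^{j+2})$. Finally, $j+2=\lfloor(k+5)/4\rfloor$. ∎

**Remark 1.** *The external clients have degree up to $D+1$. Theorem 2 thus concerns the setting of [7], in which only server degrees enter the running time. For clients of degree at most two, and for $k=2$, our best bound is that of Theorem 1. It applies to every $k$, since every $k$-non-swappable semi-matching is non-swappable.*

## References

1. Balliu, A., Brandt, S., Hirvonen, J., Olivetti, D., Rabie, M., Suomela, J.: Lower bounds for maximal matchings and maximal independent sets. J. ACM 68(5) (2021). arXiv:1901.02441
2. Balliu, A., Korhonen, J.H., Kuhn, F., et al.: Sinkless orientation made simple. In: SOSA (2023)
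3. Brandt, S., Chang, Y.-J., Grebík, J., Grunau, C., Rozhoň, V., Vidnyánszky, Z.: Local problems on trees from the perspectives of distributed algorithms, finitary factors, and descriptive combinatorics. In: ITCS (2022). arXiv:2106.02066
4. Brandt, S., Keller, B., Rybicki, J., Suomela, J., Uitto, J.: Efficient load-balancing through distributed token dropping. In: SPAA (2021). arXiv:2005.07761
5. Brandt, S., Olivetti, D.: Truly tight-in-Δ bounds for bipartite maximal matching and variants. In: PODC (2020)
6. Chang, Y.-J., Kopelowitz, T., Pettie, S.: An exponential separation between randomized and deterministic complexity in the LOCAL model. SIAM J. Comput. 48(1), 122–143 (2019)
7. Czygrinow, A., Hańćkowiak, M., Szymańska, E., Wawrzyniak, W.: Distributed 2-approximation algorithm for the semi-matching problem. In: DISC 2012. LNCS, vol. 7611, pp. 210–222 (2012)
8. Czygrinow, A., Hańćkowiak, M., Szymańska, E., Wawrzyniak, W.: On the distributed complexity of the semi-matching problem. J. Comput. Syst. Sci. 82(8), 1251–1267 (2016)
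9. Erdős, P., Sachs, H.: Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe 12, 251–257 (1963)
10. Feuilloley, L., Hirvonen, J., Suomela, J.: Locally optimal load balancing. In: DISC (2015). arXiv:1502.04511
11. Gałązka, M., Wdowicka, H.: Exact locality gaps for matchable semi-matchings. arXiv:2610.01648 (2026)
12. Harvey, N.J.A., Ladner, R.E., Lovász, L., Tamir, T.: Semi-matchings for bipartite graphs and load balancing. J. Algorithms 59(1), 53–78 (2006)
13. Marks, A.S.: A determinacy approach to Borel combinatorics. J. Amer. Math. Soc. 29(2), 579–600 (2016)
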